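# When calibrated p-values beat isotonic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares the conformal-type probabilistic predictor of Vovk, Petej, and Fedorova with isotonic regression and Venn–Abers prediction based on the same scores. For two labels, its asymptotic excess Brier loss is smaller in every regular problem if and only if there is at least one unlabelled object for every two labelled ones. For three or more labels with optimal scores in general position, it is worse however many unlabelled objects are available.

## 1 Introduction

A conformity score can be turned into a probability directly, by isotonic regression of the labels on the scores. Vovk, Petej, and Fedorova [11] take a longer route. They compute label-conditional p-values, calibrate them separately for each label by applying Grenander's estimator to a sequence of unlabelled objects, and normalize the results. Both methods use only the order of the scores, and neither has a parameter to tune. We ask whether anything is gained by the longer route.

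Before normalization there is only a loss: each calibrated p-value has a larger asymptotic variance than the isotonic estimate. With two labels, however, the errors of the two calibrated p-values partly cancel in the last step. Suppose there are $l$ labelled observations and $k$ further unlabelled objects. We will show that the conformal-type predictor beats isotonic regression in every regular binary problem if and only if
$$\lim k/l\ge 1/2 .$$
When $k/l\to\infty$, the ratio of the two mean squared errors at an object with conditional probability $q$ tends to $q^{4/3}+(1-q)^{4/3}$.

After defining the predictors (Sect. 2), we study an idealized version of the problem, in which the two errors are slopes of the convex minorants of two correlated Brownian motions with parabolic drift. The main step is to show that a definite share of a negative correlation between the Brownian motions is inherited by the slopes (Theorem 1 in Sect. 3). This gives the threshold (Theorem 2 in Sect. 4). We then return to real p-values and find the exact asymptotics of the Brier loss (Theorem 3 in Sect. 5). With three or more labels the cancellation disappears and the comparison is reversed (Theorem 4 in Sect. 6).

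### Comparisons with related work

The calibration step in [11] is justified heuristically and tested against Platt's algorithm. Calibration by isotonic regression is due to Zadrozny and Elkan [14], and its Venn–Abers version to Vovk and Petej [10]. The limit law of isotonic regression goes back to Brunk [2].

The closest theoretical results treat one label at a time. Wadekar and Soloff [12] prove a Brier regret bound of order $k^{-1/2}$ for Grenander calibration of $k$ independent p-values, without our monotonicity and smoothness assumptions. Westling, Downes, and Small [13] find the limit law of the two-sample estimator of a monotone density ratio. For a calibration sequence independent of the training sequence, this is essentially the one-label case of our Lemma 5. The comparison with isotonic regression depends on the joint behaviour of the labels, which does not appear to have been studied.

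Banerjee, Durot, and Sen [1] discovered that averaging isotonic estimates from independent subsamples reduces the pointwise variance. The gain found here is of the same kind, and their computation explains it when $k/l\to\infty$. For finite $k/l$ the two estimates are dependent. Near the threshold they are so noisy that, were they independent, their average would lose to isotonic regression. We therefore need a lower bound on the magnitude of a negative covariance, whereas the standard tool, Gebelein's inequality [4], gives an upper bound.

As in [1], the gain is asymptotic and for a fixed distribution. We do not claim that the conformal-type predictor is optimal: splitting the sample many times, or smoothing, can gain more at the price of a tuning parameter.

## 2 Conformal-type and isotonic probabilistic predictors

Observations $(x,y)$ are generated independently from a distribution $Q$ on $\mathbf X\times\mathbf Y$, where $\mathbf Y$ is finite; $(X,Y)$ is a generic observation. The conformity score of $(x,y)$ is $A(x,y)$, where $A$ is a fixed function (for example, one trained on separate data). We assume that each $A(X,y)$ has a continuous distribution. As only the order of the scores matters, we take this distribution to be uniform on $[0,1]$. Set
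$$q_y(u):=\mathbb P(Y=y\mid A(X,y)=u).$$
We call $A$ *optimal* if $Q(y\mid x)=q_y(A(x,y))$ with increasing $q_y$. These are the conformity measures singled out by Theorem 1 of [11].

The *training sequence* is $(x_1,y_1),\dots,(x_l,y_l)$, and $n_y$ of its labels equal $y$. The label-conditional p-value of an object $x$ is
$$
p^y(x):=\frac{|\{i: y_i=y,\ A(x_i,y)<A(x,y)\}|+\tau\bigl(1+|\{i: y_i=y,\ A(x_i,y)=A(x,y)\}|\bigr)}{n_y+1}.
$$
The smoothing variable $\tau\in(0,1]$ may be chosen in any way for each p-value.

The *calibration sequence* consists of $k$ unlabelled objects. In [11] they are all new. We also allow the first $m$ training objects to be among them, the other $k-m$ being drawn independently. All limits are taken as $l\to\infty$ with
$$
1+\frac{l-2m}{k}\to\kappa\in[0,\infty). \tag{1}
$$
Since $m\le k$, this implies that $l/k$ is bounded.

> **Algorithm 1.** Conformal-type probabilistic predictor [11]
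>
> **Input:** training sequence, calibration sequence, test object $x_0$.
>
> 1. For each $y$, let $g_y$ be Grenander's estimator for the p-values $p^y$ of the calibration objects, i.e., the left derivative of the least concave majorant of their empirical distribution function.
> 2. Set $P'(y):=(n_y/l)\,/\,g_y(p^y(x_0))$.
> 3. Output $P(y):=P'(y)/\sum_{y'}P'(y')$.

If a division by zero occurs, we output the uniform distribution.

**Remark 1.** Two numerators are offered in [11] for step 2, namely $n_y/l$ and $g_y(1)$. We use the first. The second presupposes $q_y(1)=1$, and with the definition above it vanishes whenever all calibration p-values are below 1.

To define the competitor, fix $y$ and add the pair $(A(x_0,y),e)$, where $e\in\{0,1\}$, to the pairs $(A(x_i,y),1_{\{y_i=y\}})$. Let $f_e$ be the value of their isotonic regression at the added point. An *isotonic estimate* is any number in the Venn–Abers interval $[f_0,f_1]$. This covers ordinary isotonic regression with any monotone interpolation. An *isotonic predictor* outputs isotonic estimates for all labels, normalized as in step 3.

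## 3 Convex minorants of correlated Brownian motions

All Brownian motions are two-sided and vanish at 0, and their variances and covariances are given per unit time. The letters $W,W'$ stand for independent standard Brownian motions. For a Brownian motion $B$, let $T(B)$ be the slope at 0 of the greatest convex minorant of $B(t)+t^2$. Let $I(B)=(\alpha,\beta)$ be the maximal open interval around 0 on which the minorant is linear.

We use the following known facts [5, 6]. The vertices of the minorant form a locally finite stationary point process; shifting the increments of $B$ shifts the vertices. The variable $T(W)/2$ has Chernoff's distribution, with mean 0 and variance $0.26355964\ldots$ (see [6], Lemma 2.1 and Remark 2.7). Therefore
$$v:=\mathbb E\,T(W)^2<1.0543 .$$
By Brownian scaling, if $B$ has variance $a^3$, then $(T(B),I(B))$ is distributed as $(aT(W),aI(W))$.

**Theorem 1.** *Let $(B,B')$ be a two-dimensional Brownian motion with variances $a^3,b^3>0$ and covariance $\theta$. Then*
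$$
|\mathbb E\,T(B)T(B')|\le\frac{v|\theta|}{\sqrt{ab}}. \tag{2}
$$
*If $\theta<0$, then also*
$$
\mathbb E\,T(B)T(B')\le-\frac{25}{27\sqrt v}\,\frac{|\theta|}{a+b}. \tag{3}
$$

Inequality (2) is Gebelein's, and the new part is (3). We will bound the covariance through the overlap of $I(B)$ and $I(B')$. The first lemma shows that this overlap cannot be small on average, whatever the dependence between the two intervals.

**Lemma 1.** *Consider two jointly stationary, locally finite random partitions of $\mathbb R$ into intervals. If the intervals $I,I'$ containing 0 have finite expected lengths, then*
$$
\mathbb E\frac{|I\cap I'|}{|I|\,|I'|}\ge\frac{25}{27\,(\mathbb E|I|+\mathbb E|I'|)}.
$$

*Proof.* Put $C_0:=27/25$. We first show that any two finite partitions $\{J\}$ and $\{J'\}$ of $[0,S]$ into intervals satisfy
$$
\sum_{J,J'}\frac{|J\cap J'|^2}{|J|\,|J'|}-2S+C_0\sum_J|J|^2+C_0\sum_{J'}|J'|^2\ge0. \tag{4}
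$$
A pair with lengths $L,L'$ and overlap $\mu>0$ contributes $\mu^2/(LL')-2\mu$ to the first two terms. Call the pair *nested* if one of its intervals contains the other, and *crossing* otherwise. A crossing pair overlaps at one end of each of its intervals, and each end belongs to at most one crossing pair.

Let $w(L):=\max(2-1/L,0)$. A nested pair whose larger interval has length $L$ contributes $\mu/L-2\mu\ge-w(L)\mu$. Suppose an interval of length $L$ has crossing overlaps $\mu_-,\mu_+$ at its ends (zero where there is no crossing). The intervals nested in it have total length at most $L-\mu_--\mu_+$. So these nested pairs, together with the term $C_0L^2$, contribute at least
$$\sum_\pm\Bigl(\frac{C_0}2L^2-w(L)\Bigl(\frac L2-\mu_\pm\Bigr)\Bigr).$$
A summand with $\mu_\pm=0$ is nonnegative, as $L^2/2\ge L-1/2$. Assign each remaining summand to its crossing pair. It now suffices to prove that
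$$
F:=\frac{\mu^2}{LL'}-2\mu+\frac{C_0}2(L^2+L'^2)-w(L)\Bigl(\frac L2-\mu\Bigr)-w(L')\Bigl(\frac{L'}2-\mu\Bigr)\ge0 .
$$
Assume $\rho:=L'/L\le1$. There are three cases.

- If $L\le1/2$, then $F\ge\mu^2/(LL')-2\mu+LL'\ge0$.

- If $L'\le1/2<L$, minimizing the two quadratics below over $\mu$ and $L$, respectively, gives
$$
F=\Bigl(\frac{\mu^2}{LL'}-\frac\mu L\Bigr)+\Bigl(\frac{C_0}2(1+\rho^2)L^2-L\Bigr)+\frac12
\ge\frac12\Bigl(1-\frac\rho2-\frac1{C_0(1+\rho^2)}\Bigr).
$$
This is nonnegative because $(1-\frac\rho2)(1+\rho^2)-\frac{25}{27}=\frac12(\rho-\frac13)^2(\frac43-\rho)$.

- If $L'>1/2$, put $d:=\mu+LL'$. Then
$$
F=\frac{(L-d)(L'-d)}{LL'}+\frac{(L-L')^2}2+\frac{L^2+L'^2}{25}.
$$
The first term is at least $-(1-\rho)^2/(4\rho)$, and $L\ge1/(2\rho)$. Hence $\rho^2F\ge\frac1{100}-\frac18(1-\rho)^2(2\rho-1)$. This is positive, since $(1-\rho)^2(2\rho-1)\le1/27$.

Having proved (4), apply it to the restrictions of the random partitions to $[0,S]$. At most four intervals are truncated, and the pairs involving any one interval contribute at most 1 to the first sum. Let $\Theta$ be the expectation in the statement of the lemma. Taking expectations and using stationarity,
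$$S\Theta+4-2S+C_0S(\mathbb E|I|+\mathbb E|I'|)\ge0 .$$
Divide by $S$ and let $S\to\infty$. Applied to the partitions dilated by a factor $\lambda$, the result reads
$$\Theta/\lambda+C_0\lambda(\mathbb E|I|+\mathbb E|I'|)\ge2.$$
Choose $\lambda$ so that the second term equals 1. ∎

### Approximation on a grid

To differentiate $T$, we approximate it by functions of finitely many variables.

First notice that, almost surely, the tangent to the minorant at 0 touches $B(t)+t^2$ only at $\alpha$ and $\beta$. Indeed, the functions $M_\pm(c):=\min_{\pm t\ge0}(B(t)+t^2-ct)$ are independent, concave, and everywhere negative, and $M_-(T)=M_+(T)$. The minimizer in $M_+(c)$ is unique unless $c$ is one of the countably many kinks of $M_+$. For fixed $c$ the law of $M_-(c)$ has no atoms: for some rational $s<0$ it equals the minimum over $t\le s$, which is $B(s)$ plus an independent variable. Conditioning on $M_+$, we see that $T$ is almost surely not a kink of $M_+$. The same applies to $M_-$.

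Define $T_j$ and $I_j=(\alpha_j,\beta_j)$ in the same way as $T$ and $I$, but from the restriction of $B(t)+t^2$ to the grid $\{i2^{-j}:1\le|i|\le4^j\}$. With $s,t$ ranging over the grid,
$$
T_j=\max_{s<0}\min_{t>0}\Bigl(\frac{B(t)-B(s)}{t-s}+s+t\Bigr)=\frac{B(\beta_j)-B(\alpha_j)}{|I_j|}+\alpha_j+\beta_j. \tag{5}
$$
So $T_j$ is a Lipschitz function of the values of $B$ on the grid, and outside a null set $I_j$ is locally constant.

The variable $R:=1+\sup_t|B(t)|/(1+|t|)$ has all moments. Taking $t=1$ or $s=-1$ in (5) gives $|T_j|\le3R$. Since $\alpha_j$ and $\beta_j$ minimize $B(t)+t^2-T_jt$ over the grid, comparison with $t=1$ gives $|\alpha_j|,\beta_j\le6R$.

If $(c,\alpha',\beta')$ is a limit point of $(T_j,\alpha_j,\beta_j)$, then $\alpha'\le0\le\beta'$, and both points minimize $B(t)+t^2-ct$ over $\mathbb R$. Neither is 0, because $M_\pm<0$. Hence
$$
(T_j,\alpha_j,\beta_j)\to(T,\alpha,\beta)\quad\text{almost surely, with all terms bounded by }6R. \tag{6}
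$$

The next identity is a form of the energy balance for Burgers' equation with white-noise initial data, in which shocks dissipate energy in proportion to the cube of their size (see [3] for that model). We give a direct proof.

**Lemma 2.** $\mathbb E|I(W)|^2=v$.

*Proof.* Let $\xi:=(W(\beta)-W(\alpha))/|I|$, so that $T=\xi+\alpha+\beta$. By (5), the derivative of $T_j(\lambda W)$ in $\lambda$ is $(T_j-\alpha_j-\beta_j)/\lambda$, evaluated at $\lambda W$. Integrate the derivative of $T_j(\lambda W)^2$ over $\lambda\in[1,2]$, take expectations, and use (6) and Brownian scaling:
$$(2^{4/3}-1)\,v=\mathbb E(T\xi)\int_1^22\lambda^{1/3}\,d\lambda .$$
So $\mathbb E(T\xi)=2v/3$, and therefore $\mathbb E\,T(\alpha+\beta)=v/3$.

For any measurable $f\ge0$, moving the origin to $t$ gives
$$
\mathbb Ef(|I|,\xi,\alpha+\beta)
=\int\mathbb E\frac{1_{\{t\in I\}}}{|I|}f(|I|,\xi,\alpha+\beta)\,dt
=\int\mathbb E\frac{1_{\{-t\in I\}}}{|I|}f(|I|,\xi,\alpha+\beta+2t)\,dt .
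$$
Thus, given $|I|$ and $\xi$, the sum $\alpha+\beta$ is uniform on $(-|I|,|I|)$. It follows that $\mathbb E\,T(\alpha+\beta)=\mathbb E(\alpha+\beta)^2=\mathbb E|I|^2/3$. ∎

*Proof of Theorem 1.* The correlation of $B$ and $B'$ is $\theta/(ab)^{3/2}$. By Gebelein's inequality (or the Wiener chaos expansion), the correlation of $T(B)$ and $T(B')$ is no larger in absolute value. Their variances are $va^2$ and $vb^2$, which gives (2).

Write $\mathbb E_s$ for the expectation when the covariance is $s$ and the variances are unchanged. We use the Gaussian interpolation formula [8]: if jointly Gaussian vectors $Z,Z'$ have fixed nondegenerate marginals and cross-covariance matrix $s\Sigma$, then for Lipschitz $f$ and $g$
$$\frac d{ds}\mathbb E_s f(Z)g(Z')=\mathbb E_s\nabla f(Z)^{\top}\Sigma\,\nabla g(Z').$$
The increments of $B$ and $B'$ over fixed intervals $J$ and $J'$ have covariance $s|J\cap J'|$. So (5) gives
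$$
\mathbb E_0T_j(B)T_j(B')-\mathbb E_\theta T_j(B)T_j(B')=\int_\theta^0\mathbb E_s\frac{|I_j(B)\cap I_j(B')|}{|I_j(B)|\,|I_j(B')|}\,ds .
$$
The first term on the left tends to 0. By (6) and Fatou's lemma,
$$
-\mathbb E_\theta T(B)T(B')\ge\int_\theta^0\mathbb E_s\frac{|I(B)\cap I(B')|}{|I(B)|\,|I(B')|}\,ds .
$$
For every $s$ the vertices of the two minorants define jointly stationary partitions. By Lemma 2 and scaling, $\mathbb E|I(B)|+\mathbb E|I(B')|\le(a+b)\sqrt v$. Lemma 1 now gives (3). ∎

## 4 Relative efficiency in the idealized setting

For $q\in(0,1)$ write $\bar q:=1-q$, and for $\kappa\ge0$ set
$$
B_1:=W+\sqrt{\kappa q/\bar q}\;W',\qquad B_0:=W-\sqrt{\kappa\bar q/q}\;W', \tag{7}
$$
$$
V(q,\kappa):=\frac1v\,\mathbb E\bigl(\bar q\,T(B_1)+q\,T(B_0)\bigr)^2 .
$$
In the next section $W$ will be the noise in the labels, and $W'$ the discrepancy between the training and calibration objects. The number $V$ will be the ratio of the mean squared errors of Algorithm 1 and isotonic regression. Notice that $\bar qB_1+qB_0=W$, so $V$ would equal 1 if $T$ were linear.

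Clearly $V(q,0)=1$. For $\kappa=1$ the processes (7) are independent, and
$$V(q,1)=q^{4/3}+\bar q^{4/3}.$$

**Theorem 2.** *If $0<\kappa\le3$, then $V(q,\kappa)<1$ for all $q\in(0,1)$. If $\kappa>3$, then $V(q,\kappa)>1$ for all $q$ sufficiently close to 0 or 1.*

*Proof.* The processes (7) have variances $a^3:=1+\kappa q/\bar q$ and $b^3:=1+\kappa\bar q/q$ and covariance $1-\kappa$. Put
$$\Phi:=\frac1v\,\mathbb E\,T(B_1)T(B_0),\qquad \pi(t):=t^2+t+1,\qquad \phi(t):=\frac{t+1}{\pi(t)} .$$
Then $V=\bar q^2a^2+q^2b^2+2q\bar q\,\Phi$, and so
$$
\frac{V-1}{q\bar q}=\frac{\bar q}q(a^2-1)+\frac q{\bar q}(b^2-1)-2+2\Phi=\kappa\bigl(\phi(a)+\phi(b)\bigr)-2+2\Phi. \tag{8}
$$

As $q\to0$ we have $a\to1$ and $b\to\infty$, and $\Phi\to0$ by (2). So (8) tends to $2\kappa/3-2$, which is positive for $\kappa>3$. The case $q\to1$ is symmetric.

Next let $0<\kappa\le1$. As $a,b>1$, we have $\phi(a),\phi(b)<2/3$, and $\Phi\le1-\kappa$ by (2). So (8) is less than $-2\kappa/3$.

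Finally let $1<\kappa\le3$. The number $\gamma:=0.855$ is less than $\frac{25}{27}v^{-3/2}$. By (3), the expression (8) is at most
$$G(\kappa):=\frac{\bar q}q(a^2-1)+\frac q{\bar q}(b^2-1)-2-\frac{2\gamma(\kappa-1)}{a+b}.$$
For fixed $q$, both $a$ and $b$ increase with $\kappa$, and so
$$G'(\kappa)\ge\frac23\Bigl(\frac1a+\frac1b\Bigr)-\frac{2\gamma}{a+b}\ge\frac{8/3-2\gamma}{a+b}>0 .$$
It remains to show that $G(3)<0$, i.e., that
$$
(a+b)\bigl(3\phi(a)+3\phi(b)-2\bigr)<3.42\quad\text{when }a,b>1,\ (a^3-1)(b^3-1)=9. \tag{9}
$$

Assume $a\le b$. The function $\chi(t):=(2t+1)/\pi(t)$ decreases on $[1,\infty)$, where it satisfies
$$3\phi(t)=2-(t-1)\chi(t),\qquad (t+1)\chi(t)\ge2 .$$
The left-hand side of (9) is therefore
$$
3(b+1)\phi(b)+(a-1)\bigl(3\phi(b)-(a+b)\chi(a)\bigr)
\le3+\frac{3b}{\pi(b)}-(a-1)(b-1)\bigl(\chi(a)+\chi(b)\bigr).
$$
Since $(a-1)(b-1)=9/(\pi(a)\pi(b))$, it is enough to prove
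$$
3b-0.42\,\pi(b)<\frac{9(\chi(a)+\chi(b))}{\pi(a)}. \tag{10}
$$
The left-hand side of (10) increases for $b\le3$, never exceeds $3.55$, and is negative for $b\ge6$. The right-hand side is positive and decreases in both variables. The table covers $b\le6$. In the first row the bound on $a$ follows from $a^3\le4$, and in the others from $a^3=1+9/(b^3-1)$.

| range of $b$ | $a$ at most | left side of (10) at most | right side of (10) at least |
|---|---|---|---|
| up to 1.7 | 1.60 | 2.76 | 2.79 |
| 1.7 to 1.9 | 1.49 | 2.97 | 3.02 |
| 1.9 to 2.2 | 1.37 | 3.23 | 3.28 |
| 2.2 to 2.7 | 1.25 | 3.49 | 3.54 |
| 2.7 to 4 | 1.15 | 3.55 | 3.57 |
| 4 to 6 | 1.05 | 3.55 | 3.67 |

This proves (10) and the theorem. ∎

## 5 Asymptotic Brier loss for two labels

Let $\mathbf Y=\{0,1\}$ and $A(x,0)=1-A(x,1)$, so that both labels are judged by one score. Write $q:=q_1$. The problem is *regular* if $q$ has a continuous, strictly positive derivative on $[0,1]$. The *excess Brier loss* of a predictor $P$ on an independent test object $X$ is
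$$\mathcal E:=2\,\mathbb E\bigl(P(1)-q(A(X,1))\bigr)^2 .$$
This is its expected Brier loss minus that of the best function of the score. If $A$ is optimal, it is the excess over the Bayes loss.

**Theorem 3.** *In a regular problem, consider a test object with score $u\in(0,1)$, and write $q,q'$ for $q(u),q'(u)$. Algorithm 1 satisfies*
$$
l^{1/3}\bigl(P(1)-q\bigr)\to\Bigl(\frac{q'q\bar q}2\Bigr)^{1/3}\bigl(\bar q\,T(B_1)+q\,T(B_0)\bigr) \tag{11}
$$
*in distribution, with convergence of second moments, and*
$$
l^{2/3}\,\mathcal E\to2v\int_0^1\Bigl(\frac{q'(u)q(u)\bar q(u)}2\Bigr)^{2/3}V(q(u),\kappa)\,du. \tag{12}
$$
*Every isotonic predictor satisfies (11) and (12) with $\kappa=0$. The limit (12) is strictly smaller for Algorithm 1 than for isotonic predictors in every regular problem if and only if $0<\kappa\le3$.*

By (1), the condition $0<\kappa\le3$ takes the following forms.

| calibration sequence | $\kappa$ | Algorithm 1 wins in every regular problem iff |
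|---|---|---|
| new objects only, as in [11] | $1+\lim l/k$ | $\lim k/l\ge1/2$ |
| all training objects and some new ones | $1-\lim l/k$ | $\lim k/l>1$ |
| part of the training objects | $\lim l/k-1$ | $1/4\le\lim k/l<1$ |

The proof follows the usual route of cube-root asymptotics [7], based on Groeneboom's switching relation between slopes and minimizers. Its first part applies to any finite $\mathbf Y$.

### One label at a time

Fix a label $y$ and drop it from the notation. Let $u_0:=A(x_0,y)\in(0,1)$. Let $N(u)$ count the training observations with label $y$ and score at most $u$, and let $M(u)$ count the calibration objects with score at most $u$. Set
$$H_c(u):=\frac{N(u)}l-c\,\frac{M(u)}k,\qquad\text{so that}\qquad\mathbb EH_c(u)=\int_0^u(q(s)-c)\,ds .$$
For Algorithm 1 put $r:=(n+1)/(l\,g(p(x_0)))\in(0,\infty]$, so that $P'(y)=rn/(n+1)$. For an isotonic predictor let $r$ be the isotonic estimate, and take $k=m=l$, so that $\kappa=0$.

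**Lemma 3.** *Almost surely, for each $c\in(0,2]$ there is $u^*\in[0,1]$ such that $H_c(u^*)\le\min H_c+2/l$ and*
$$r>c\ \Longrightarrow\ N(u^*)\le N(u_0)+2,\qquad r<c\ \Longrightarrow\ N(u^*)\ge N(u_0)-2 .$$

*Proof.* Consider Algorithm 1. The training scores are distinct, so an object with score $u$ has a p-value $p$ satisfying $|(n+1)p-N(u)|\le1$. Let $\hat F$ be the empirical distribution function of the calibration p-values, and let $p^*$ minimize
$$\Psi(p):=(n+1)p/l-c\hat F(p)$$
over $[0,1]$. Then $p^*$ is 0 or a calibration p-value. We have $g\ge(n+1)/(lc)$ on $(0,p^*]$ and $g\le(n+1)/(lc)$ on $(p^*,1]$. So $r>c$ implies $p^*<p(x_0)$, and $r<c$ implies $p^*\ge p(x_0)$.

Let $u^*$ be the largest score of a calibration object whose p-value is at most $p^*$, with $u^*:=0$ if there is none. Then $|(n+1)p^*-N(u^*)|\le1$, which gives the two implications. Moreover, $\hat F(p^*)\le M(u^*)/k$, and so for every $u$
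$$H_c(u^*)\le\Psi(p^*)+\frac1l\le\Psi\Bigl(\frac{N(u)+1}{n+1}\Bigr)+\frac1l\le H_c(u)+\frac2l .$$

For an isotonic estimate, take $e:=1$ if $r>c$ and $e:=0$ otherwise. Let $u^*$ minimize $H_c(u)+(e-c)1_{\{u\ge u_0\}}/l$; it minimizes $H_c$ to within $2/l$. The augmented isotonic regression is at most $c$ at the scores up to $u^*$ and at least $c$ at the others. So $r>c$ implies $u^*<u_0$, and $r<c$ implies $u^*\ge u_0$. ∎

From now on we assume that $q$ is increasing and has a positive derivative at $u_0$. Then, for some $\Lambda\ge1$,
$$
|u-u_0|/\Lambda\le|q(u)-q(u_0)|\le\Lambda|u-u_0|\qquad\text{for all }u\in[0,1]. \tag{13}
$$
In a regular problem one $\Lambda$ serves for all $u_0$ and both labels. Constants $C$ below depend only on $\Lambda$ and $\sup l/k$.

**Lemma 4.** *Let $\omega:=\min(u_0,1-u_0)$. For $\eta\in(0,1]$,*
$$\mathbb P\bigl(|r-q(u_0)|>\eta\bigr)\le C\bigl(l\eta^2\min(\eta,\omega)\bigr)^{-2}.$$

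*Proof.* Fix $c\in(0,2]$, $u_1\in[0,1]$, and $h>0$. Let $\mathcal U$ be the set of all $u$ with $|u-u_1|\ge h$ and $\mathbb E(H_c(u)-H_c(u_1))\ge\eta|u-u_1|/2$. We claim that
$$
\mathbb P(u^*\in\mathcal U)\le C(lh\eta^2)^{-2}. \tag{14}
$$
We may assume $lh\eta^2\ge8$. Let $Z(u)$ be $H_c(u)-H_c(u_1)$ minus its expectation. If $u^*\in\mathcal U$, then
$$|Z(u^*)|\ge\eta|u^*-u_1|/2-2/l\ge\eta|u^*-u_1|/4.$$
On each side of $u_1$, the increments of $N$ and $M$ count independent points in nested sets of probability at most $|u-u_1|$. The maximal inequality for empirical distribution functions (Doob's inequality and the fourth central moment of the binomial law) gives
$$\mathbb E\sup_{|u-u_1|\le S}Z(u)^4\le C(S/l)^2\qquad\text{for }S\ge1/l .$$
Applying Markov's inequality on each range $2^jh\le|u-u_1|\le2^{j+1}h$ and summing over $j\ge0$ proves (14).

For upward deviations take
$$c:=q(u_0)+\eta,\qquad h:=\min\Bigl(\frac\eta{4\Lambda},\frac{1-u_0}2\Bigr),\qquad u_1:=u_0+2h .$$
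Since $q\le c-\eta/2$ on $[0,u_1]$, the set $\mathcal U$ contains $[0,u_0+h]$. By Lemma 3, $r>c$ implies that $u^*\in\mathcal U$ or $N(u_0+h)-N(u_0)\le2$. By (13), $q(u)\ge u/\Lambda$ for $u\ge u_0$. So the last count is binomial with mean at least
$$lh(u_0+h/2)/\Lambda\ge lh\eta/(8\Lambda^2),$$
and it is at most 2 with probability at most $C(lh\eta)^{-2}$.

For downward deviations we may assume $c:=q(u_0)-\eta>0$. Take $h:=\min(\eta/(4\Lambda),u_0/2)$ and $u_1:=u_0-2h$. Now $q\ge c+\eta/2$ on $[u_1,1]$. Hence $\mathcal U$ contains $[u_0-h,1]$, and $N(u_0)-N(u_0-h)$ has mean at least $lh\eta/2$. The same argument applies. ∎

Put $\delta:=l^{-1/3}$, and write $q,q'$ for the values at $u_0$. Let $\zeta_l(t)$ be $l^{2/3}(H_q(u_0+t\delta)-H_q(u_0))$ minus its expectation. If $\tilde N(u)$ counts all training objects with score at most $u$, then
$$H_q=\frac{N-q\tilde N}l+q\Bigl(\frac{\tilde N}l-\frac Mk\Bigr).$$
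Over an interval of length $t\delta$ within $O(\delta)$ of $u_0$, the increment of the first term has variance $(q\bar q+o(1))t\delta/l$. The increment of the bracket has variance
$$\Bigl(\frac1l+\frac1k-\frac{2m}{lk}\Bigr)t\delta(1-t\delta)=(\kappa+o(1))\frac{t\delta}l .$$
The covariances between the two terms, and between disjoint intervals, are $o(\delta/l)$. The functional central limit theorem for local empirical processes ([9], Sect. 2.11) therefore gives
$$
\zeta_l\to\zeta:=\sqrt{q\bar q}\;W+q\sqrt\kappa\;W' \tag{15}
$$
weakly, in the topology of uniform convergence on compact sets.

**Lemma 5.** *The variable $l^{1/3}(r-q)$ converges in distribution to the slope $D$ at 0 of the greatest convex minorant of $\zeta(t)+q't^2/2$. The convergence is joint over several labels whenever that in (15) is.*

*Proof.* Fix $z\in\mathbb R$ and let $c:=q+z\delta$. By (15),
$$l^{2/3}\bigl(H_c(u_0+t\delta)-H_c(u_0)\bigr)\to\zeta(t)+q't^2/2-zt .$$
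The point $t_l:=(u^*-u_0)/\delta$ minimizes the left-hand side to within $2\delta$. It is bounded in probability. Indeed, for $K\ge4\Lambda|z|$ we can use (13) and apply (14) with $u_1=u_0$, $h=K\delta$, and $\eta=h/(2\Lambda)$, obtaining $\mathbb P(|t_l|\ge K)\le CK^{-6}$ for large $l$.

The limit process is continuous and has a unique minimizer $t^*$. The argmax theorem ([9], Theorem 3.2.2) says that tight approximate minimizers then converge in distribution to $t^*$. Almost surely $t^*\ne0$, and $t^*<0$ if and only if $D>z$.

Since $q>0$, Lemma 3 shows that $r>c$ implies $t_l\le o_{\mathbb P}(1)$, and $r<c$ implies $t_l\ge-o_{\mathbb P}(1)$. Hence
$$\limsup\mathbb P\bigl(l^{1/3}(r-q)>z\bigr)\le\mathbb P(D>z)\le\liminf\mathbb P\bigl(l^{1/3}(r-q)\ge z\bigr)$$
for all $z$, which is the required convergence. For several labels, apply the argmax theorem to the sum of their processes, each with its own $t$ and $z$, and intersect the events. ∎

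### Normalization

Suppose the numbers $q_y:=q_y(A(x_0,y))$ sum to 1. Let $\mathbf q$ be the vector they form, $e_y$ the coordinate vectors, and $\epsilon_y:=r_y-q_y$. For both predictors,
$$
P-\mathbf q=\sum_y\epsilon_y(e_y-\mathbf q)+o_{\mathbb P}(\delta),\qquad
\|P-\mathbf q\|\le C'\sum_y\Bigl(\min(1,|\epsilon_y|)+\frac1{n_y+1}\Bigr), \tag{16}
$$
where $C'$ is an absolute constant. The first relation is the Taylor expansion of step 3. The second holds because normalization is Lipschitz near $\mathbf q$ and its output is bounded.

We have $\mathbb E(n_y+1)^{-2}=O(l^{-2})$. By Lemma 4 and (16), the variables $l^{2/3}\|P-\mathbf q\|^2$ are therefore uniformly integrable.

*Proof of Theorem 3.* For the label 1, the limit in (15) is $\sqrt{q\bar q}\,B_1(t)$. Passing to the label 0 reverses the order of the scores, changes the sign of the label noise $1_{\{y_i=1\}}-q$, and replaces the coefficient $q$ of the bracket by $\bar q$. So the limit for the label 0 is $\sqrt{q\bar q}\,B_0(-t)$, jointly with the first.

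Reversing time changes the sign of the slope at 0. By Lemma 5 and Brownian scaling,
$$l^{1/3}(\epsilon_1,\epsilon_0)\to(q'q\bar q/2)^{1/3}\bigl(T(B_1),-T(B_0)\bigr).$$
By (16), $P(1)-q=\bar q\epsilon_1-q\epsilon_0+o_{\mathbb P}(\delta)$. This gives (11), and uniform integrability gives the convergence of second moments.

Integrating the bound of Lemma 4, we find that the mean squared error at a test score $u$ is
$$O\Bigl(l^{-2/3}+\min\Bigl(1,\frac1{l\omega}\Bigr)\Bigr),\qquad\omega=\min(u,1-u),$$
uniformly in $u$. The scores with $\omega<\delta$ thus contribute $O(l^{-1}\ln l)$ to $\mathcal E$. For the other scores, $l^{2/3}$ times the mean squared error is bounded, and (12) follows by bounded convergence.

The last statement follows from Theorem 2. For $\kappa=0$ the two limits coincide. For $\kappa>3$, Algorithm 1 is strictly worse when $q(u)=\varepsilon u$ with $\varepsilon$ small enough. ∎

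**Remark 2.** The whole gain comes from step 3. The asymptotic variance of $P'(1)$ exceeds that of the isotonic estimate by the factor $(1+\kappa q/\bar q)^{2/3}$. Nor is the gain due to information in the unlabelled objects. Calibrating on half of the training objects gives $\kappa=1$, exactly as an unlimited supply of new objects does.

## 6 Three or more labels

In the binary case both estimates are determined by the same observations, those whose scores are close to the test score. With more labels, an object that is close to $x_0$ in one score is typically far from it in the others. The assumptions of the next theorem express this. They hold, for example, for almost every $x_0$ when $|\mathbf Y|\ge3$, $A$ is optimal, and $Q(\cdot\mid X)$ has a Dirichlet distribution.

**Theorem 4.** *Let $A$ be optimal, and suppose each function $q_y$ has a derivative $q'_y>0$ at $u_y:=A(x_0,y)\in(0,1)$. Suppose that for $y\ne y'$ the pair $(A(X,y),A(X,y'))$ has a bounded density near $(u_y,u_{y'})$. Write $\mathbf q=(q_y)$ for $Q(\cdot\mid x_0)$. Then the excess Brier loss of Algorithm 1 at $x_0$ satisfies*
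$$
l^{2/3}\,\mathbb E\|P-\mathbf q\|^2\to v\sum_y\|e_y-\mathbf q\|^2\Bigl(\frac{q'_y\,q_y\,(1-q_y+\kappa q_y)}2\Bigr)^{2/3}.
$$
*Isotonic predictors satisfy the same formula with $\kappa=0$. So Algorithm 1 is strictly worse for every $\kappa>0$, and in particular whenever all calibration objects are new.*

*Proof.* An object has two given scores within $O(\delta)$ of those of $x_0$ with probability $O(\delta^2)$. The covariances between the processes $\zeta_l$ for different labels are therefore $O(l^{4/3}\delta^2/l)=O(\delta)$. So (15) holds jointly, with independent limits.

By Lemma 5 and scaling, the variables $l^{1/3}\epsilon_y$ converge to independent centred variables with variances $v\,(q'_yq_y(1-q_y+\kappa q_y)/2)^{2/3}$. The formula follows from (16) and uniform integrability. Its right-hand side is strictly increasing in $\kappa$. ∎
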